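# Sharp Compute-Optimal Size Scaling, Thresholds, and a Critical Text Degree in Concept Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Nayak and Varshney model language learning as peeling on a random concept-text graph, and find that model size and dataset size should scale equally with compute. We solve their allocation problem to second order, for every text-degree distribution with finite mean and positive mass at degree one. With normalized budget $B$, the largest expected number of concepts learnt is $\Phi^*\sqrt B$ minus a correction. The correction is bounded, of order $\log B$, or of order $B^{1/4}\sqrt{\log B}$, and nothing else occurs. In the last two cases we find its constant and the margin by which the optimal allocation stays above the decoding threshold. All three cases appear in the original binomial model, with a transition at mean text degree $d_c\approx3.097$. If the mean degree grows logarithmically with compute, equal scaling fails, and we find the exponents that replace it.

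## 1 Introduction

A fixed training budget can be spent on parameters or on data. Empirical studies of this trade-off [1, 2] led to the Chinchilla rule, under which both grow as the square root of compute. Several abstract theories of scaling describe a text through the skills it involves [3, 4, 5]. In particular, Liao, Chang and Hong [5] treat learning as iterative decoding on a bipartite graph.

Nayak and Varshney [6] add a compute constraint to this picture. A model with room for $R$ concepts is trained on $T$ texts with binomial degrees, and the expected number of concepts learnt is maximized subject to $RT\le B$. Their Proposition 1 excludes $T/R\to0$ and $T/R\to\infty$. It identifies neither the optimal ratio nor the optimal value, which they evaluate numerically from a Gaussian approximation.

The learning process is also the peeling decoder of an LT code [7]. Darling and Norris [8] found the limiting fraction that it recovers from a Poisson number of texts, including the random limit at a threshold. That limit underlies the code optimizations in [9, 10], and the leading term of our result is a short step from it. Fluctuations of the LT decoder are studied in [11], and finite-size scaling for related ensembles in [12, 13]. The binomial graph also describes frameless ALOHA, whose finite-length throughput has been optimized numerically [14].

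The allocation problem needs different estimates, because the limiting objective is discontinuous and may peak exactly at a jump. The optimum then lies outside the usual scaling window, where the probability of stalling is polynomially small. We find the exponent of this probability, and we determine the mean number of concepts learnt up to a bounded error and the effect of stalling.

Our contributions are the following.

1. We give the optimal value to second order for general degree distributions, and locate the optimal allocation (Proposition 1).
2. In the model of [6], we prove that the optimal ratio converges, compute its limit, and find a phase transition in the mean degree (Proposition 2).
3. We show that tuning the degree distribution pushes the optimum to a threshold (Proposition 3).
4. We find the optimal allocation when the mean degree grows with compute (Proposition 4).

The proofs adapt two classical ideas, Sellke's threshold construction for epidemics [15] and Poisson embedding for urn problems [16].

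## 2 Graph-based framework

### 2.1 Texts and concepts

There are $R$ concepts. Texts are independent copies of a random set $X$ of concepts, whose law is invariant under permutations. For a set $\mathcal A$ of $j$ concepts and a concept $r\notin\mathcal A$, put
$$a_j=\Pr\{X\setminus\mathcal A=\{r\}\}.$$
Let $\Omega(u)=\sum_{k\ge0}\Omega_ku^k$ be a probability generating function with $\Omega_1>0$ and $\Omega'(1)<\infty$. We assume that, for each $\zeta<1$,
$$Ra_j=\Omega'(j/R)+O(1/R)\quad\text{uniformly in }0\le j\le\zeta R.\tag{1}$$

In the *binomial model* of [6], a text contains each concept independently with probability $\min(1,d/R)$. For $R>d$ we have $Ra_j=d(1-d/R)^{R-j-1}$, so (1) holds with $\Omega(u)=e^{d(u-1)}$.

Every other $\Omega$ occurs too. If a text consists of $k$ uniform draws with probability $\Omega_k$, then $a_j=\Omega((j+1)/R)-\Omega(j/R)$, which satisfies (1).

### 2.2 Learning under a compute budget

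A text with exactly one unlearnt concept teaches that concept. This step is repeated while possible, and $R_+$ is the final number of concepts learnt. Write $F(R,T)=\mathbb E[R_+]$ when there are $T$ texts. Each text teaches at most one concept, so $R_+\le\min(R,T)$. Adding texts cannot decrease $R_+$.

As in [6], the model size is $N=\varsigma R$, the dataset size is $D=\tau T$, and the compute constraint is $6ND\le C$. With $B=C/(6\varsigma\tau)$, the problem is
$$V(B)=\max\{F(R,T):R,T\in\mathbb N,\ RT\le B\}.\tag{2}$$
We write $(R^*,T^*)$ for any maximizer.

### 2.3 Notation

Logarithms are natural. The positive constants $K$ and $\kappa$ may change from line to line, and do not depend on $R$, $T$ or $B$. For $0\le u<1$ and $c>0$, define
$$h(u)=\frac{-\log(1-u)}{\Omega'(u)},\qquad v(u)=\frac{u}{(1-u)\Omega'(u)^2},$$
$$z(c)=\inf\{u:h(u)>c\},\qquad \Phi(c)=\frac{z(c)}{\sqrt c}.$$
The function $h$ is analytic, with $h(0)=0$ and $h(u)\to\infty$ as $u\to1$. Hence $0<z(c)<1$ and $h(z(c))=c$.

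The *bottlenecks* of $c$ are the points of the finite set
$$\mathcal Z(c)=\{u<z(c):h(u)=c\}.$$
We call $c$ a *threshold* if it has a bottleneck, and then put
$$\sigma_c^2=\max_{u\in\mathcal Z(c)}v(u)-c.$$
Finally, let $\Phi^*=\sup_c\Phi(c)$ and $\mathcal M=\{c:\Phi(c)=\Phi^*\}$.

### 2.4 Defining the cost of a threshold

The following facts are proved in Appendix A.

**Lemma 1.** *The set $\mathcal M$ is finite and nonempty, and $\sigma_c^2>0$ at every threshold. If $c\in\mathcal M$ and $z=z(c)$, then $zh'(z)\ge2c$. Thus $h$ has an analytic local inverse $g_c$ with $g_c(c)=z$. We have $z(c+\delta)=g_c(c+\delta)$ for small $\delta\ge0$, and also for small $\delta<0$ if $c$ is not a threshold.*

For $c\in\mathcal M$, define $\alpha_c$ and $\beta_c$ by the expansion
$$\varphi_c(\delta):=\frac{g_c(c+\delta)}{\sqrt{c+\delta}}=\Phi^*-\alpha_c\delta-\beta_c\delta^2+O(|\delta|^3).\tag{3}$$
By Lemma 1, $\alpha_c\ge0$, and $\beta_c\ge0$ when $\alpha_c=0$. Each $c\in\mathcal M$ therefore has exactly one of three types, to which we assign a cost.

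| Type | Condition | Cost $\ell_c(B)$ |
|---|---|---|
| steep | threshold with $\alpha_c>0$ | $\alpha_c\sigma_c\,(cB)^{1/4}\sqrt{\tfrac12\log B}$ |
| marginal | threshold with $\alpha_c=0<\beta_c$ | $\beta_c\sigma_c^2\sqrt c\,\log B$ |
| flat | all other cases | $0$ |

## 3 Solving the allocation problem

### 3.1 Finite-size estimates

We use three lemmas, proved in Appendices B and C. Let texts arrive at the times $G_1<G_2<\cdots$ of an independent Poisson process of rate one. Let $T_m$ be the number of texts needed to learn at least $m$ concepts, and put $\Gamma_m=G_{T_m}$. Let $S_1<\dots<S_R$ be the order statistics of $R$ independent exponential variables of mean one.

**Lemma 2 (Exact representation).** *For any permutation-invariant text law with $a_0>0$, and $1\le m\le R$,*
$$\Gamma_m\ \overset{\mathrm{law}}{=}\ \max_{1\le j\le m}\frac{S_j}{a_{j-1}}.$$

**Lemma 3 (Stalling).** *Fix $\zeta\in(0,1)$ and let $R\to\infty$.*

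*(a) If $1\le j\le\zeta R$, $x\ge0$ and $T\le Rh(j/R)-x$, then $\Pr\{R_+\ge j\}\le Ke^{-\kappa x^2/R}$.*

*(b) If $T/R\ge\max_{[0,\zeta]}h+\varepsilon$ for a fixed $\varepsilon>0$, then $\Pr\{R_+<\lfloor\zeta R\rfloor\}\le Ke^{-\kappa R}$.*

*(c) Let $c$ be a threshold with $\max\mathcal Z(c)<\zeta<z(c)$. If $T=cR+(\omega+o(1))\sigma_c\sqrt{R\log R}$ for a fixed $\omega>0$, then*
$$\Pr\{R_+<\lfloor\zeta R\rfloor\}=R^{-\omega^2/2+o(1)}.$$

**Lemma 4 (Mean number learnt).** *For each $c\in\mathcal M$ there are $\eta>0$ and $\zeta\in(0,z(c))$, with $\zeta$ above every bottleneck of $c$, such that the following holds. If $R$ is large, $|T/R-c|\le\eta$ and $\pi=\Pr\{R_+<\lfloor\zeta R\rfloor\}$, then*
$$-K(1+R\pi)\ \le\ F(R,T)-Rg_c(T/R)\ \le\ K-\kappa R\pi.$$

### 3.2 Sharp compute-optimal scaling rule

**Proposition 1 (Second-order scaling rule).** *Assume (1) and let $B\to\infty$.*

*(a) The optimal value is*
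$$V(B)=\Phi^*\sqrt B-(1+o(1))\min_{c\in\mathcal M}\ell_c(B)+O(1).$$

*(b) We have $R^*T^*\sim B$, and the distance from $T^*/R^*$ to $\mathcal M$ tends to zero. Every limit point of $T^*/R^*$ attains the minimum in (a) for large $B$.*

*(c) Suppose that $T^*/R^*\to c$ along a sequence of budgets and that $c$ is not flat. Put $q=1$ if $c$ is steep and $q=2$ if $c$ is marginal. Along this sequence,*
$$\frac{T^*}{R^*}=c+(1+o(1))\,\sigma_c\sqrt{\frac{q\log R^*}{R^*}}.$$
*For any fixed $\zeta$ with $\max\mathcal Z(c)<\zeta<z(c)$, the optimal model learns fewer than $\lfloor\zeta R^*\rfloor$ concepts with probability $B^{-q/4+o(1)}$.*

*Proof.* We construct allocations with the stated costs, confine the optimum to a neighborhood of $\mathcal M$, and then show that a smaller margin is impossible. Write $\Delta=\Phi^*\sqrt B-V(B)$.

*Achievability.* Fix $c\in\mathcal M$ and put $R_0=\sqrt{B/c}$. Let $\delta=\omega\sigma_c\sqrt{\log R_0/R_0}$ if $c$ is a threshold, and $\delta=0$ otherwise. The allocation
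$$R=\big\lfloor\sqrt{B/(c+\delta)}\big\rfloor,\qquad T=\lfloor(c+\delta)R\rfloor$$
is feasible, and $Rg_c(T/R)=\sqrt B\,\varphi_c(\delta)+O(1)$. By Lemma 4,
$$\Delta\le\sqrt B\,(\Phi^*-\varphi_c(\delta))+K(1+R\pi).$$

If $c$ is not a threshold, Lemma 3(b) gives $\Delta\le K$. Otherwise $R\pi=R^{1-\omega^2/2+o(1)}$ by Lemma 3(c), and there are three cases.

- If $c$ is flat, take $\omega=2$. Both $R\pi$ and $\sqrt B\,\delta^3$ tend to zero, so $\Delta\le K$.
- If $c$ is marginal, take $\omega>\sqrt2$. Then $\Delta\le(\omega^2/2+o(1))\ell_c(B)$.
- If $c$ is steep, take $\omega>1$. Then $R\pi=o(\sqrt R)$ and $\Delta\le(\omega+o(1))\ell_c(B)$.

Letting $\omega$ decrease to $\sqrt2$ or to $1$, we obtain
$$\Delta\le(1+o(1))\min_{c\in\mathcal M}\ell_c(B)+K.\tag{4}$$

*Localization.* From now on, $(R,T)=(R^*,T^*)$. By (4), $\min(R,T)\ge V(B)\ge(\Phi^*-o(1))\sqrt B$. Hence $R$ and $T$ both have order $\sqrt B$.

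Suppose $T/R\to c$ along a subsequence. There are points $u>z(c)$ arbitrarily close to $z(c)$ with $h(u)>c$. Lemma 3(a) at $j=\lfloor uR\rfloor$ gives
$$V(B)\le R\,(z(c)+o(1))=\sqrt{RT}\,(\Phi(c)+o(1)).$$
Comparison with (4) forces $c\in\mathcal M$ and $RT\sim B$.

Since $\mathcal M$ is finite, it now suffices to consider sequences on which $\delta:=T/R-c\to0$ for one $c\in\mathcal M$. As $Rg_c(T/R)=\sqrt{RT}\,\varphi_c(\delta)\le\sqrt B\,\varphi_c(\delta)$, Lemma 4 gives
$$\Delta\ge\sqrt B\,(\Phi^*-\varphi_c(\delta))+\kappa R\pi-K.\tag{5}$$

*The first term on the right of (5) is eventually nonnegative.* If $c$ is not a threshold, this follows from Lemma 1. If $c$ is a threshold, it is enough to show that $\delta>0$. Note that (4) gives $\Delta\le K\sqrt{R\log R}$.

If $\delta\le-R^{-1/4}$ on a subsequence, apply Lemma 3(a) at $j=\lfloor uR\rfloor$ for a bottleneck $u$. It gives $\pi\to1$, so (5) gives $\Delta\ge\kappa R-o(R)$, a contradiction.

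If $-R^{-1/4}<\delta\le0$ on a subsequence, monotonicity in $T$ and Lemma 3(c) with $\omega=1/2$ give $\pi\ge R^{-1/8+o(1)}$. Then $\Delta\ge R^{7/8+o(1)}-KR^{3/4}$, again a contradiction.

Thus $\Delta\ge-K$ in every case. This is the required lower bound when $c$ is flat.

*The margin.* Let $c$ be steep or marginal. Then $\ell_c(B)=R^{1-q/2+o(1)}$, so (4) and (5) imply $\pi\le R^{-q/2+o(1)}$. By Lemma 3(c) and monotonicity in $T$,
$$\delta\ge(\sqrt q-o(1))\,\sigma_c\sqrt{\log R/R}.\tag{6}$$
Substituting (6) and $R\sim\sqrt{B/c}$ in (3) and (5) gives $\Delta\ge(1-o(1))\ell_c(B)$. Together with (4), this proves (a).

It also shows that $c$ has the least cost, since the ratio of two nonzero costs is constant or tends to $0$ or $\infty$. This completes (b).

Finally, if $\delta$ exceeded the bound (6) by a fixed factor on a subsequence, then (5) would contradict (4). This gives the margin in (c), and Lemma 3(c) gives the stalling probability. ∎

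### 3.3 A critical text degree

We return to the binomial model of [6]. In the variable $y=-\log(1-u)$, the function $h$ becomes
$$H(y)=\frac yd\exp(de^{-y}).$$
Let $y_0$ be the positive solution, shown below to be unique, of
$$\psi(y):=\frac{e^y}{y}-\frac{2e^y}{e^y-1}=d.$$
For $d>e$, let $y_1<1<y_2$ be the two solutions of $dye^{-y}=1$.

**Proposition 2 (Phase transition).** *There is a unique $d_c>e$ at which $H(y_0)=H(y_1)$. For every $d>0$, the set $\mathcal M$ consists of the single point*
$$c=\begin{cases}H(y_0),&d<d_c,\\[2pt] H(y_1)=y_1e^{1/y_1}/d,&d\ge d_c.\end{cases}$$
*Hence $R^*\sim\sqrt{B/c}$, $T^*\sim\sqrt{cB}$, and the optimal number of tokens per parameter converges to $\tau c/\varsigma$. Moreover,*
$$\Phi^*\sqrt B-V(B)=\begin{cases}O(1),&d<d_c,\\[2pt] (1+o(1))\,\beta_c\sigma_c^2\sqrt c\,\log B,&d=d_c,\\[2pt] (1+o(1))\,\alpha_c\sigma_c(cB)^{1/4}\sqrt{\tfrac12\log B},&d>d_c.\end{cases}$$
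*In the last two cases the constants are positive, and $\sigma_c^2=c^2(e^{y_1}-1)/y_1^2-c$.*

*Proof.* We maximize $f(y)=(1-e^{-y})/\sqrt{H(y)}$ over the values taken by $-\log(1-z(c))$. Differentiation gives
$$2(\log f)'(y)=e^{-y}(d-\psi(y)),\qquad \psi'(y)=\frac{e^y(y-1)}{y^2}+\frac{2e^y}{(e^y-1)^2}.$$
On $(0,1]$ we have $e^y-1<2y$, so $\psi<0$. On $[1,\infty)$ we have $\psi'>0$, and $\psi\to\infty$. Thus $y_0>1$ is unique, $f'$ is positive before $y_0$ and negative after it, and $f''(y_0)<0$.

Next, $H'/H=1/y-de^{-y}$. For $d\le e$, the function $H$ is strictly increasing. Then $\mathcal M=\{H(y_0)\}$ and there is no threshold.

For $d>e$, the function $H$ increases up to $y_1$, decreases up to $y_2$, and then increases. Let $y_3>y_2$ satisfy $H(y_3)=H(y_1)$. The admissible values of $y$ form the set $(0,y_1)\cup[y_3,\infty)$. Since $y_0>1$ and $d<e^{y_0}/y_0$, we have $y_0>y_2$. The unique maximizer is therefore $\max(y_0,y_3)$.

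- If $y_0>y_3$, then $c=H(y_0)$ is not a threshold, so it is flat.
- If $y_0=y_3$, then $c=H(y_1)$ is marginal, because $f'(y_3)=0>f''(y_3)$.
- If $y_0<y_3$, then $c=H(y_1)$ is steep, because $f'(y_3)<0$.

In the last two cases the only bottleneck is $1-e^{-y_1}$, where $\Omega'=y_1/c$. This gives the formula for $\sigma_c^2$.

The sign of $y_0-y_3$ is that of $J(d)=\log H(y_0)-\log H(y_1)$. As $d\downarrow e$, we have $y_1\to1$, and $J$ has a positive limit because $H$ is strictly increasing at $d=e$. Using $H'(y_1)=0$ and $(H'/H)(y_0)=2/(e^{y_0}-1)$, we find
$$J'(d)=\frac{2}{(e^{y_0}-1)\psi'(y_0)}+e^{-y_0}-e^{-y_1}.$$
Here $y_0>2$, because $\psi(2)<e$. The function $e^y(y-1)/y^2$ is increasing, so $\psi'(y_0)>e^2/4$. Consequently
$$J'(d)<\frac{8}{e^2(e^2-1)}+e^{-2}-e^{-1}<-0.06.$$
Hence $J$ has exactly one zero $d_c$, where it changes from positive to negative. Proposition 1 gives the remaining claims. ∎

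Numerically, $d_c\approx3.097$. The choice $d=6$ made in [6] is therefore steep, with $c\approx4.533$ and $\sigma_c\approx10.34$. With rounded constants,
$$V(B)\approx0.4697\,\sqrt B-0.553\,B^{1/4}\sqrt{\log B}.$$
For the value $\tau/\varsigma=4$ used there, the limit is about $18.13$ tokens per parameter.

### 3.4 Tuning the degree distribution

Optimizing the degree distribution is proposed in [6] as future work. The next result shows that, once degrees above two are used, a locally optimal distribution must operate at a threshold.

**Proposition 3 (Tuning leads to a threshold).** *Every $c\in\mathcal M$ satisfies $0.71<z(c)<1$. Suppose that some $c\in\mathcal M$ is not a threshold, and that $\Omega_k>0$ for some $k\ge3$. Then arbitrarily small perturbations of $\Omega$ with the same mean strictly increase $\Phi^*$.*

*Proof.* Put $z=z(c)=1-e^{-y}$. Since $\Omega''\ge0$, Lemma 1 gives
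$$2\le \frac{zh'(z)}{h(z)}\le\frac{e^y-1}{y}.$$
Hence $y>1.25$ and $z>0.71$.

Let $p(u)=(k-1)u^2-(k-2)u-u^k$. As $p(1)=p'(1)=0$, the function $\Omega+tp$ is an admissible generating function with the same mean for small $t>0$. The derivative $p'$ is concave, vanishes at $1$, and is positive at $1/2$. So $p'(z)>0$, and the perturbed function $h_t$ satisfies $h_t(z)<c$.

We have $h<c$ on $[0,z)$ and $h'(z)>0$. Also $h_t\to h$ in $C^1$ on compact subsets of $[0,1)$. For small $t$, therefore, $h_t<h_t(z)$ on $[0,z)$ and $h_t'(z)>0$. The perturbed optimum is then at least $z/\sqrt{h_t(z)}>\Phi^*$. ∎

### 3.5 Texts that grow with compute

Equal scaling depends on the mean degree being fixed.

**Proposition 4 (Unequal scaling).** *In the binomial model, let $d=d(B)\to\infty$ with $d\le(1-\varepsilon)\log B$ for a fixed $\varepsilon>0$. Then*
$$V(B)\sim R^*\sim d\,e^{(1-d)/2}\sqrt B,\qquad T^*\sim d^{-1}e^{(d-1)/2}\sqrt B.$$
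*In particular, if $d=\gamma\log B$ with $0<\gamma<1$, the optimal sizes are $N=C^{(1-\gamma)/2+o(1)}$ and $D=C^{(1+\gamma)/2+o(1)}$.*

*Proof.* Call the two displayed quantities $R_0$ and $T_0$, so that $R_0T_0=B$ and $R_0\ge B^{\varepsilon/2}$. We prove lower bounds on $R^*$ and $T^*$, and the budget then supplies the upper bounds. Uniformly in $R\ge R_0/2$ and $1\le j\le R$, we have $d^2/R\to0$ and hence
$$a_{j-1}=(1+o(1))\frac dR\,e^{-d+dj/R}.\tag{7}$$

Fix $\eta\in(0,1/2)$. Take $R=\lfloor(1-\eta)R_0\rfloor$, $T=\lfloor T_0\rfloor$ and $m=\lfloor(1-\eta)R\rfloor$. The $S_j$ have independent increments, by (9) below. Kolmogorov's inequality gives
$$\max_{j\le m}|S_j+\log(1-j/R)|=O_{\Pr}(R^{-1/2})=o_{\Pr}(1/d).$$
For $0\le u\le1-\eta$,
$$-e^{-du}\log(1-u)\le(u+u^2/\eta)e^{-du}\le\frac{1+o(1)}{ed}.$$
By Lemma 2 and (7),
$$\Gamma_m\le(1+o_{\Pr}(1))\,Re^{d-1}/d^2=(1-\eta+o_{\Pr}(1))\,T_0.$$
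Since $G_T/T\to1$ in probability, $T_m\le T$ with probability tending to one. As $\eta$ is arbitrary, $R^*\ge V(B)\ge(1-o(1))R_0$.

Now suppose $T^*\le(1-\eta)T_0$ along a subsequence. Put $t=(1-\eta/2)T_0$ and $j=\lceil R_0/d\rceil$. In the optimal model, (7) gives $R^*ta_{j-1}\le(1-\eta/2+o(1))j$. The number of $i$ with $S_i\le ta_{j-1}$ is binomial with mean at most $R^*ta_{j-1}$. Lemma 2 and Chernoff's bound give
$$\Pr\{R_+\ge j\}\le\Pr\{S_j\le ta_{j-1}\}+\Pr\{G_{T^*}>t\}\le2e^{-\kappa j}.$$
Then $V(B)\le j+2Be^{-\kappa j}=o(R_0)$, a contradiction. Thus $T^*\ge(1-o(1))T_0$, and $R^*T^*\le R_0T_0$ finishes the proof. ∎

## 4 Conclusion

In the concept-text model, the compute-optimal allocation is determined by the curve $h$. When the best ratio is a steep or marginal threshold, the optimal model keeps a margin of order $\sqrt{\log R/R}$ above it and accepts a polynomially small chance of stalling. For binomial degrees this happens exactly when $d\ge d_c$.

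These are theorems about an abstract learner, and we make no empirical claim about trained networks. Two extensions remain open. Concepts of unequal frequency break the symmetry behind Lemma 2. Learners that acquire several concepts from one text, as in [5], break its independence.

## Appendix A. Maximizing $\Phi$: proof of Lemma 1

The function $z(\cdot)$ is increasing and right-continuous, so $\Phi$ is upper semicontinuous. From $z(c)\le-\log(1-z(c))=c\,\Omega'(z(c))$ we get $z(c)\le\min(1,c\,\Omega'(1))$. Thus $\Phi$ tends to zero at $0$ and at $\infty$, and $\mathcal M$ is nonempty.

Distinct points $c\in\mathcal M$ give distinct solutions $u=z(c)$ of $u^2=(\Phi^*)^2h(u)$. This analytic equation fails near $u=1$, so it has finitely many solutions in $[0,1)$. Hence $\mathcal M$ is finite.

Let $c\in\mathcal M$ and $z=z(c)$. By analyticity and the definition of $z$, the function $h$ is strictly increasing on some interval $[z,z+\varepsilon)$. On that interval $z(h(u))=u$, so $u^2/h(u)\le z^2/c$. Differentiating at $u=z$ gives $zh'(z)\ge2c$, and $z(\cdot)=g_c$ just to the right of $c$. If $c$ is not a threshold, then $h<c$ on $[0,z)$, and by compactness the same identity holds just to the left.

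Finally, let $u$ be a bottleneck of any threshold $c$, and put $y=-\log(1-u)$. We have $c\,\Omega'(t)\ge-\log(1-t)$ for $t\le u$, and $c\,\Omega'(t)\ge y$ for $t\ge u$. Integration over $[0,1]$ gives $c\ge u=1-e^{-y}$. Since $\Omega'(u)=y/c$,
$$v(u)=c^2\,\frac{e^y-1}{y^2}\ge c\,\frac{4\sinh^2(y/2)}{y^2}>c.\qquad∎$$

## Appendix B. Calculation of the stalling probability

### B.1 Exploring the graph: proof of Lemma 2

Start from $\mathcal A_0=\emptyset$. At step $j$, permanently *mark* every concept $r$ for which some text satisfies $X\setminus\mathcal A_j=\{r\}$. If a marked concept lies outside $\mathcal A_j$, add the smallest one to form $\mathcal A_{j+1}$. Otherwise stop, in which case $j=R_+$.

Apply this to the texts that arrive by time $t$. The numbers of copies of the different subsets are independent Poisson variables. At step $j$, for each unmarked $r$, inspect only the counts of the sets $X$ with $X\setminus\mathcal A_j=\{r\}$.

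No set is inspected for two different concepts. Indeed, once a set has been inspected for $r$, all its other elements lie in $\mathcal A_j$. The sets newly inspected for $r$ have total probability $a_j-a_{j-1}$, where $a_{-1}=0$. So, given the past, the unmarked concepts become marked independently, each with probability $1-e^{-t(a_j-a_{j-1})}$.

Until the exploration stops, the number of marked concepts therefore evolves as $\#\{i:S_i\le ta_j\}$. At least $m$ concepts are learnt exactly when, for each $1\le j\le m$, at least $j$ are marked after step $j-1$. Hence
$$\Pr\{\Gamma_m\le t\}=\Pr\{S_j\le ta_{j-1}\text{ for all }j\le m\}.\qquad∎$$

### B.2 Removing the Poisson clock: proof of Lemma 3

The arrival times are independent of $T_m$. Conditioning on $T_m$ gives the exact identity
$$\mathbb E\,e^{sT_m}=\mathbb E\,e^{\theta\Gamma_m},\qquad\theta=1-e^{-s}.\tag{8}$$
By Rényi's representation of exponential order statistics, we may write
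$$S_j=\sum_{i=0}^{j-1}\frac{\xi_i}{R-i},\tag{9}$$
with independent exponential variables $\xi_i$ of mean one.

Put $Y_j=S_j/a_{j-1}$. For $j\le\zeta R$, assumption (1) shows that the coefficients of the $\xi_i$ in $Y_j$ are bounded. Their sum is $Rh(j/R)+O(1)$, and the sum of their squares is $Rv(j/R)+O(1)$. Uniformly in such $j$ and in small $|\theta|$,
$$\log\mathbb E\,e^{\theta Y_j}=\theta Rh(j/R)+\tfrac12\theta^2Rv(j/R)+O(|\theta|+R|\theta|^3).\tag{10}$$

**(a)** For small $s<0$, Lemma 2, (8) and (10) give
$$\mathbb E\,e^{sT_j}\le\mathbb E\,e^{\theta Y_j}\le\exp\{sRh(j/R)+K(1+Rs^2)\}.$$
So $\Pr\{T_j\le T\}\le\exp\{sx+K(1+Rs^2)\}$. Since $x\le KR$, we may take $-s$ to be a small constant times $x/R$.

**(b)** Let $m=\lfloor\zeta R\rfloor$. For small $s>0$,
$$\mathbb E\,e^{sT_m}\le\sum_{j\le m}\mathbb E\,e^{\theta Y_j}\le R\exp\Big\{sR\max_{[0,\zeta]}h+K(1+Rs^2)\Big\}.$$
Apply Markov's inequality with a small fixed $s$.

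**(c)** Keep this $m$, and put $v_*=\max_{\mathcal Z(c)}v=\sigma_c^2+c$. Fix $\lambda>0$ and let $s=\lambda\sqrt{\log R/R}$. We claim that
$$\log\mathbb E\,e^{\theta\Gamma_m}=\theta cR+\tfrac12\theta^2Rv_*+o(\log R).\tag{11}$$
The lower bound follows from (10) at $j=\lfloor uR\rfloor$, where $u$ is a bottleneck with $v(u)=v_*$.

For the upper bound, fix $\varepsilon>0$ and divide $[0,\zeta]$ into finitely many closed intervals $I=[u_-,u_+]$. Choose them so short that
$$v_I:=\frac{u_+}{(1-u_+)\Omega'(u_-)^2}\le v_*+\varepsilon$$
whenever $I$ contains a bottleneck. Put $\bar S_i=S_i-\mathbb ES_i$ and $\bar S_0=0$. For $j/R\in I$,
$$Y_j\le R\max_Ih+K+\Big(\frac{R}{\Omega'(u_-)}+K\Big)\max_{0\le i\le u_+R}\bar S_i.$$
Doob's $L^2$ inequality for the submartingale $e^{t\bar S_i/2}$ gives $\mathbb E\exp(t\max_{i\le n}\bar S_i)\le4\,\mathbb E\,e^{t\bar S_n}$ for $t>0$. Expanding the last expectation by (9), we obtain
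$$\log\mathbb E\exp\Big(\theta\max_{j/R\in I}Y_j\Big)\le\theta R\max_Ih+\tfrac12\theta^2Rv_I+O(1).$$
If $I$ contains a bottleneck, then $\max_Ih=c$. If it does not, then $\max_Ih<c$, and its contribution is negligible because $\theta R\gg\log R$. Summing over the intervals and letting $\varepsilon\to0$ proves (11).

Put $Z=(T_m-cR)/\sqrt{R\log R}$. Since $\theta=s-s^2/2+O(s^3)$, equations (8) and (11) give
$$\mathbb E\,R^{\lambda Z}=R^{\lambda^2\sigma_c^2/2+o(1)}\qquad\text{for every }\lambda>0.\tag{12}$$

We finish with the usual change of measure from the Gärtner–Ellis theorem. For $x>0$, Markov's inequality gives $\Pr\{Z>x\}\le R^{-x^2/(2\sigma_c^2)+o(1)}$.

For the reverse bound, take $\lambda=(x+\varepsilon)/\sigma_c^2$ and reweight the law by $R^{\lambda Z}/\mathbb E R^{\lambda Z}$. By (12), the reweighted mean of $R^{t(Z-x-\varepsilon)}$ is $R^{t^2\sigma_c^2/2+o(1)}$ for $|t|<\lambda$. Hence $Z\to x+\varepsilon$ in reweighted probability, and
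$$\Pr\{x<Z<x+2\varepsilon\}\ge R^{\lambda^2\sigma_c^2/2-\lambda(x+2\varepsilon)+o(1)}.$$
Letting $\varepsilon\to0$ gives $\Pr\{Z>x\}=R^{-x^2/(2\sigma_c^2)+o(1)}$. As $\{R_+<m\}=\{T_m>T\}$, part (c) follows by monotonicity in $x$. ∎

## Appendix C. Calculation of the mean: proof of Lemma 4

The idea is to rescale the number of unmarked concepts into an approximate martingale, and to stop it when peeling ends.

**Setup.** Put $z=z(c)$, $\hat z=g_c(T/R)$ and
$$w(u)=(1-u)e^{(T/R)\Omega'(u)}=e^{\Omega'(u)(T/R-h(u))}.$$
Then $w(\hat z)=1$. When $T/R=c$, we have $w'(z)=-\Omega'(z)h'(z)<0$. We can therefore choose $\varepsilon,\eta>0$ such that, whenever $|T/R-c|\le\eta$,
$$|\hat z-z|\le\varepsilon/2,\qquad h'>0\ \text{ and }\ w'\le-\kappa\ \text{ on }[z-\varepsilon,z+\varepsilon]\subset(0,1).$$
Let $\zeta=z-\varepsilon$, which exceeds every bottleneck. Define
$$m=\lfloor\zeta R\rfloor,\quad n=\lfloor(z+\varepsilon)R\rfloor,\quad\nu=\min(R_+,n),\quad\mathcal E=\{m\le R_+<n\}.$$
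Lemma 3(a) gives $\Pr\{R_+\ge n\}\le Ke^{-\kappa R}$, so $\Pr(\mathcal E^c)\le\pi+Ke^{-\kappa R}$.

**Pending texts.** Run the exploration of Appendix B.1 on exactly $T$ texts. If it stops before step $n$, continue the sets $\mathcal A_j$ by adding the smallest remaining concept each time. Call a text *pending* at step $j$ if it has at least two concepts outside $\mathcal A_j$. Let $Q_j$ count the pending texts, and let $b_j$ be the probability that a text has at least two concepts outside a fixed set of size $j$.

Let $\mathcal F_j$ record the exploration through step $j$, with the indices and contents of all texts that are no longer pending. Given $\mathcal F_j$, the pending texts are independent, each conditioned only on $|X\setminus\mathcal A_j|\ge2$.

Hence $Q_0$ is binomial with parameters $(T,b_0)$, and $Q_{j+1}$ is conditionally binomial with parameters $(Q_j,b_{j+1}/b_j)$. So $(Q_j)$ has the law of the survival counts of $T$ independent lifetimes with survival function $b_j$. In particular, $L_j=Q_j-Tb_j$ has mean zero. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that $L^*=\max_j|L_j|$ satisfies $\Pr\{L^*>x\}\le2e^{-2x^2/T}$. Thus
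$$\|L^*\|_2\le K\sqrt R.\tag{13}$$

The difference $a_{j+1}-a_j$ is the probability that the part of a text outside a fixed set of size $j$ equals a given pair. Therefore, for $j<n$,
$$\rho_j:=\frac{a_{j+1}-a_j}{b_j}\le\binom{R-j}{2}^{-1}\le\frac K{R^2},$$
where $\rho_j=0$ if $b_j=0$.

**An approximate martingale.** Let $U_j$ be the number of unmarked concepts after step $j$, and put $W_j=U_je^{Ta_j}$. For $j\le n$, the factor $e^{Ta_j}$ is bounded, so $W_j\le KR$.

On $\{j<\nu\}$, each pending text marks a given unmarked concept at the next step with probability $\rho_j$. So $\mathbb E[U_{j+1}\mid\mathcal F_j]=U_j(1-\rho_j)^{Q_j}$. Since $|\rho_jL_j|\le K/R$, this gives
$$\mathbb E[W_{j+1}-W_j\mid\mathcal F_j]=-\rho_jW_jL_j+O(1/R).\tag{14}$$
On the same event, $0\le U_j-U_{j+1}\le Q_j-Q_{j+1}$. The last difference is conditionally binomial with mean $Q_j(R-j-1)\rho_j\le K$. Hence $\operatorname{Var}(W_{j+1}\mid\mathcal F_j)\le K$.

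At the start, $\mathbb EW_0=R(1-a_0)^Te^{Ta_0}=R+O(1)$. Changing one text changes $U_0$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}W_0\le KR$.

In the Doob decomposition of $W_{j\wedge\nu}$, the martingale part thus has $L^2$ norm $O(\sqrt R)$. By (13) and (14), so does the accumulated drift. Hence
$$\|W_{j\wedge\nu}-R\|_2\le K\sqrt R\qquad(0\le j\le n).\tag{15}$$

**The stopping point.** On $\mathcal E$ we have $U_\nu=R-\nu$, so (1) gives
$$W_\nu=Rw(\nu/R)+O(1).\tag{16}$$
Since $w(\hat z)=1$ and $w'\le-\kappa$, it follows that $|\nu-\hat zR|\le K(|W_\nu-R|+1)$ on $\mathcal E$. By (15),
$$\mathbb E[(\nu-\hat zR)^2;\mathcal E]\le KR,\qquad\mathbb E(\nu-\hat zR)^2\le KR(1+R\pi).\tag{17}$$

Summing (14) gives
$$\mathbb EW_\nu-R=-\sum_{j<n}\rho_j\,\mathbb E[\mathbf 1_{j<\nu}W_jL_j]+O(1).$$
By (13), (15) and Cauchy–Schwarz, replacing $W_j$ by $R$ changes the sum by $O(1)$. As $\mathbb EL_j=0$, we may then replace $\mathbf 1_{j<\nu}$ by $\mathbf 1_{j<\nu}-\mathbf 1_{j<\hat zR}$. Using (13) and (17),
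$$|\mathbb EW_\nu-R|\le K+\frac KR\,\mathbb E\big[(|\nu-\hat zR|+1)L^*\big]\le K\sqrt{1+R\pi}.$$
By (15) and Cauchy–Schwarz, $|\mathbb E[W_\nu-R;\mathcal E^c]|$ obeys a bound of the same form. So does $|\mathbb E[W_\nu-R;\mathcal E]|$, by subtraction.

Taylor's formula in (16) gives, on $\mathcal E$,
$$W_\nu-R=w'(\hat z)(\nu-\hat zR)+O\big(1+(\nu-\hat zR)^2/R\big).$$
Taking expectations and using (17), we obtain
$$\big|\mathbb E[R_+-\hat zR;\mathcal E]\big|\le K\sqrt{1+R\pi}.$$

On $\{R_+<m\}$, the quantity $R_+-\hat zR$ lies in $[-R,-\varepsilon R/2]$. The event $\{R_+\ge n\}$ contributes $o(1)$. Therefore
$$-R\pi-K\sqrt{1+R\pi}\ \le\ F(R,T)-\hat zR\ \le\ -\tfrac{\varepsilon}{2}R\pi+K\sqrt{1+R\pi}.$$
Finally, $K\sqrt{1+R\pi}\le\frac\varepsilon4R\pi+K'$ for a constant $K'$, which gives both inequalities of the lemma. ∎
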